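\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark (#1).}}

\title{Spectrum of the Circular--Dyadic Convolution Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing circular convolution by dyadic convolution produces an error that depends linearly on the input. We determine the asymptotic singular values of this error operator for a random filter, in three results. First, the two convolution matrices are asymptotically free, although they are built from the same filter. The cause is arithmetic: additions and XORs with the same random integers generate a free product. Second, for independent identically distributed taps of mean zero and finite variance, the symmetrized singular-value distribution converges to the free convolution of a symmetrized Rayleigh law and a Gaussian law. The filter length may grow arbitrarily slowly. Third, for a standard Gaussian filter of length $N$, the squared norm of the error operator exceeds that of the dyadic matrix by $2N+o(N)$. It has Gumbel fluctuations, and the worst input is asymptotically a single Walsh function.
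\end{abstract}

\section{Introduction}

A filter $u\in\mathbb{R}^N$, $N=2^m$, defines a circular convolution matrix $\bC^u$ and a dyadic convolution matrix $\bH^u$. The first is applied with the discrete Fourier transform (DFT), and the second with the Hadamard transform. Fauber and Moradzadeh~\cite{FM} studied the error operator $\bE^u=\bC^u-\bH^u$ that results from exchanging them. They considered its zero rows and columns, its generic rank, and its expected energy, which for a random filter is asymptotically twice that of $\bC^u$.

Rank counts the nonzero singular values, and energy sums their squares. Neither says how many inputs have a small error, how large the error can be, or which input is the worst. We therefore ask for the singular values themselves. Each matrix is explicitly diagonalizable, but the two do not commute, and each determines the other. The answer depends on arbitrarily long compositions of addition and XOR, whereas the energy depends on comparing one addition with one XOR.

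We answer the question in three parts. First (\emph{freeness}): a nontrivial word in random additions and XORs fixes a vanishing fraction of indices, and consequently $\bC^u$ and $\bH^u$ are asymptotically free (Theorems~\ref{thm:word} and~\ref{thm:free}). Second (\emph{singular-value distribution}): the singular values of $\bE^u$ follow an explicit universal law with bounded density (Theorem~\ref{thm:bulk}). Third (\emph{worst-case error}): for Gaussian filters, we find the largest singular values to the scale of their fluctuations, together with the maximizing input (Theorem~\ref{thm:edge}).

\section{Related Work}

\paragraph{Addition and XOR.}
The energy formula of~\cite{FM} comes from the fact that $x-a\equiv x\oplus a\pmod N$ for a fraction $(3/4)^{m-1}$ of pairs $(x,a)$. Theorem~\ref{thm:word} extends this exponential decay to every nontrivial word. Klyachko and Menshova~\cite{KM} showed that, for fixed $N$, the identities connecting the two operations have a finite basis. Ab\'ert and Vir\'ag~\cite{AV} showed that the adding machine and a Haar-random automorphism of the binary tree almost surely generate a free group. Such an automorphism has an independent random bit at every vertex. An XOR has one per level, and in our setting the additions reuse those bits.

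\paragraph{Patterned random matrices.}
Random convolution matrices over a single abelian group have Gaussian limiting spectra~\cite{Meckes}, and the maximum of the periodogram, which governs $\|\bC^u\|$, has a Gumbel limit~\cite{DM}. Independent copies of Toeplitz, symmetric circulant or reverse circulant matrices converge jointly, but are not asymptotically free~\cite{BHS}. Each of these ensembles is asymptotically free from an independent Wigner matrix~\cite{BBGH}, which has order $N^2$ independent entries. To our knowledge, the joint limit of circulant and dyadic matrices has not been determined, even for independent filters.

\paragraph{Freeness with little randomness.}
Tulino, Caire, Shamai and Verd\'u~\cite{TCSV} proved that conjugation by the DFT makes independent i.i.d.\ diagonal matrices asymptotically free. Anderson and Farrell~\cite{AF} extended this to unitary matrices with entries $O(N^{-1/2})$. These theorems do not apply here. The change of basis from Fourier to Walsh has entries of modulus one, and the two spectra are linear functions of each other. For short or non-Gaussian filters, neither spectrum is in general an independent sample. We instead count fixed points of words, as Nica~\cite{Nica} did for uniform random permutations. For the largest singular values we use the graph-sum bound of Bai and Silverstein, in the form given by Mingo and Speicher~\cite{MS}, and a Schur complement argument of the kind used for spiked models~\cite{BN}.

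\section{Preliminaries}

Write $[n]=\{0,\ldots,n-1\}$, and let $N=2^m$ tend to infinity. For an $N\times N$ matrix $A$, we write $s_1(A)\ge\cdots\ge s_N(A)$ for its singular values, $\|A\|=s_1(A)$, and $\tr A=N^{-1}\operatorname{Tr}A$. An event holds \emph{with high probability} if its probability tends to one, and $o_P(1)$ denotes convergence to zero in probability.

\subsection{Convolution Matrices}

With $\oplus$ denoting bitwise XOR, define
\[
(\bC^u)_{n,k}=u[(n-k)\bmod N],\qquad (\bH^u)_{n,k}=u[n\oplus k],\qquad \bE^u=\bC^u-\bH^u .
\]
Thus $\bC^u$ and $\bH^u$ are the linear combinations, with coefficients $u[a]$, of the permutation matrices of $x\mapsto x+a$ and $x\mapsto x\oplus a$, respectively. A filter has \emph{length $L$}, where $L\le N$, if $u[a]=0$ for $a\ge L$. Its \emph{taps} are $u[0],\ldots,u[L-1]$.

\subsection{Fourier and Walsh Eigenbases}
\label{sec:bases}

For $\xi,w\in[N]$, let $\phi_\xi[n]=N^{-1/2}e^{2\pi\mathrm{i}\xi n/N}$ and $\psi_w[n]=N^{-1/2}(-1)^{\sum_r w_rn_r}$, where $w_r,n_r$ are binary digits. Then
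\begin{equation}
\frac{\bC^u}{\sqrt N}=\sum_\xi g_\xi\,\phi_\xi\phi_\xi^*,\qquad
\frac{\bH^u}{\sqrt N}=\sum_w d_w\,\psi_w\psi_w^*,\qquad
g_\xi=\phi_\xi^*u,\quad d_w=\psi_w^*u .
\end{equation}
Let $U_{\xi w}=\phi_\xi^*\psi_w$ be the unitary overlap matrix.

Suppose $u$ is standard Gaussian in $\mathbb{R}^N$. The $d_w$ are then independent standard real Gaussians. The $g_\xi$ with $0<\xi<N/2$ are independent standard complex Gaussians, so $\Pr(|g_\xi|>t)=e^{-t^2}$. Also $g_{N-\xi}=\overline{g_\xi}$, and $g_0,g_{N/2}$ are standard real Gaussians. The two families are correlated through $\E[g_\xi d_w]=U_{\xi w}$.

\subsection{Free Independence}
\label{sec:freeprob}

We use three standard facts; see~\cite{NS} for the first two.
\begin{itemize}
\item[(F1)] On the group algebra of a free product $G_1*G_2$, let $\tau$ be the trace that returns the coefficient of the identity. The algebras of $G_1$ and $G_2$ are free with respect to $\tau$.
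\item[(F2)] A joint moment is the sum, over noncrossing partitions, of products of free cumulants. Mixed cumulants of free variables vanish, and the cumulants of a trace are cyclically invariant.
\item[(F3)] Let $\mu_1\boxplus\mu_2$ denote the law of the sum of free self-adjoint variables with laws $\mu_1,\mu_2$, and let $G_\mu(z)=\int(z-x)^{-1}\,d\mu(x)$. Then $G_{\mu_1\boxplus\mu_2}=G_{\mu_2}\circ\omega$ for an analytic map $\omega$ of the upper half-plane into itself~\cite{Biane}.
\end{itemize}

\section{Results}

Let $\Gamma_k=\Z^k*(\Z_2)^k$, with standard generators $\alpha_i$ for the first factor and $\beta_i$ for the second, $i\in[k]$. A vector $a\in\Z^k$ defines an action of $\Gamma_k$ on $\Z$:
\[
\alpha_i:\ x\mapsto x+a_i,\qquad \beta_i:\ x\mapsto x\oplus a_i .
\]
Negative integers are read in two's complement. We write $W_a$ for the permutation induced by $W\in\Gamma_k$. For each $h$, it induces a permutation of the residues modulo $2^h$ that depends only on $a\bmod 2^h$.

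\subsection{Words in Addition and XOR}

Additions commute with each other, and XORs are commuting involutions. We begin by showing that random additions and XORs satisfy no further relation, even when they use the same integers.

\begin{theorem}[Fixed points of words]\label{thm:word}
For every $W\in\Gamma_k\setminus\{1\}$ there are $K,c>0$ with the following property. If $1\le L\le N$ and $(a,x)$ is uniform on $[L]^k\times[N]$, then
\begin{equation}
\Pr\bigl[W_a(x)\equiv x \pmod N\bigr]\le KL^{-c}.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch.} We follow the inputs $x$ and $x+1$ through the word. For each pair consisting of an XOR and an addition, we choose a fresh block of high bits so that this pair pushes the difference between the two values past the block. This gives one bit pattern for which $W_a$ moves $x$. A copy of the pattern can be shielded from incoming carries, and a random $(a,x)$ contains a shielded copy except with probability $O(L^{-c})$. The full proof is in Appendix~\ref{app:word}.

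\rem{Two-adic form} Take $L=N\to\infty$ and use the countability of $\Gamma_k$. For almost every $k$-tuple $a$ of $2$-adic integers, the maps $x+a_i$ and $x\oplus a_i$ generate a copy of $\Gamma_k$ in which every nonidentity element has a fixed-point set of Haar measure zero.

\subsection{Freeness of the Two Convolutions}

To a filter of length $L$, associate the elements
\[
\mathsf c_u=\sum_{a\in[L]}u[a]\,\alpha_a,\qquad \mathsf h_u=\sum_{a\in[L]}u[a]\,\beta_a
\]
of the group algebra of $\Gamma_L$. By (F1), $\{\mathsf c_u,\mathsf c_u^*\}$ is exactly free from $\mathsf h_u$ for every $u$. The convolution matrices have nearly the same joint moments.

\begin{theorem}[Asymptotic freeness]\label{thm:free}
Let $u$ have length $L=L_N\le N$ and i.i.d.\ real taps, whose law may depend on $N$. Assume that $\sup_N L\,|\E[u[0]^j]|<\infty$ for each $j\ge1$. For every polynomial $P$ in three noncommuting variables there is $c>0$ such that
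\begin{equation}
\E\,\bigl|\tr P\bigl(\bC^u,(\bC^u)^\top,\bH^u\bigr)-\tau\bigl(P(\mathsf c_u,\mathsf c_u^*,\mathsf h_u)\bigr)\bigr|^2=O(L^{-c}).
\end{equation}
\end{theorem}

\noindent\textit{Proof.} We may assume that $P$ is a monomial of degree $d\ge1$. Expanding each factor writes the difference of traces as
\[
\sum_{a\in[L]^d}u[a_1]\cdots u[a_d]\,\Delta(a).
\]
Here $a$ specifies an element of $\Gamma_L$ and a corresponding permutation of $[N]$. If the element is the identity, then $\Delta(a)=0$. Otherwise $\Delta(a)$ is the fraction of points fixed by the permutation. In particular, $0\le\Delta\le1$.

Let $\kappa_j$ be the $j$th classical cumulant of $u[0]$. It is a polynomial in the moments with no constant term, so $\kappa_j=O(1/L)$. By independence of the taps and the classical moment--cumulant formula, the expectation to be bounded equals
\[
\sum_{\pi}\ \prod_{V\in\pi}(L\kappa_{|V|})\ \E_\pi[\Delta(a)\Delta(a')].
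\]
The sum is over partitions $\pi$ of the $2d$ coordinates of $(a,a')$. Under $\E_\pi$, each block receives an independent uniform value in $[L]$.

Fix $\pi$, and let $W_\pi\in\Gamma_{|\pi|}$ be the word obtained by indexing each letter of the monomial by its block. If $W_\pi=1$, then $\Delta(a)=0$ for every assignment of values. Otherwise Theorem~\ref{thm:word} gives $\E_\pi[\Delta(a)]=O(L^{-c})$. The number of partitions depends only on $d$, and the products of cumulants are bounded. $\square$

\rem{Dense and sparse filters} The hypothesis holds for bounded centered taps divided by $\sqrt L$. It also holds for bounded taps that are nonzero with probability $O(1/L)$. Freeness therefore does not require the number of nonzero taps to grow.

\subsection{Singular-Value Distribution}

Freeness determines the distribution of the error across input directions. Let $\mathcal R$ be the symmetrized Rayleigh law, with density $|x|e^{-x^2}$, let $\mathcal N$ be the standard real Gaussian law, and put $\mu=\mathcal R\boxplus\mathcal N$.

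\begin{theorem}[Limiting singular-value law]\label{thm:bulk}
Let $u$ have length $L\le N$, with $L\to\infty$, and i.i.d.\ taps from a fixed law of mean zero and variance one. Put $s_i=s_i(\bE^u)/\sqrt L$. Then
\begin{equation}
\frac1{2N}\sum_{i=1}^N(\delta_{s_i}+\delta_{-s_i})\longrightarrow\mu
\end{equation}
weakly in probability. The law $\mu$ has a density bounded by $(2\pi)^{-1/2}$.
\end{theorem}

\noindent\textit{Proof.}

\step{(i) Joint limit for bounded taps.} Apply Theorem~\ref{thm:free} to $u/\sqrt L$. Given $u$, the $*$-moments of $\mathsf c_u/\sqrt L$ are those of $L^{-1/2}\sum_a u[a]\zeta_a$, where the $\zeta_a$ are independent and uniform on the unit circle. The same description applies to $\mathsf h_u/\sqrt L$, with uniform signs in place of the $\zeta_a$. Both sums have variance $\|u\|_2^2/L=1+o_P(1)$, and their classical cumulants of each order at least three are $O(L^{-1/2})$.

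By (F2), the joint $*$-moments of $(\bC^u,\bH^u)/\sqrt L$ therefore converge in probability to those of a free pair $(\mathsf c,\mathsf h)$. Here $\mathsf c$ is normal with the standard complex Gaussian law, and $\mathsf h$ is self-adjoint with law $\mathcal N$.

\step{(ii) Identification of the moments.} We follow the usual computation for $R$-diagonal elements~\cite[Lecture 15]{NS}; the part we need uses only symmetry under a change of sign. Expand $\tau\bigl(((\mathsf c-\mathsf h)^*(\mathsf c-\mathsf h))^p\bigr)$ by (F2). All odd cumulants vanish, so only partitions with even blocks contribute. In such a noncrossing partition, consecutive elements of a block have opposite parity, because the positions between them are a union of blocks. A block of size $2j$ thus contributes
\[
\kappa^{\mathrm{free}}_{2j}(\mathsf c^*,\mathsf c,\ldots,\mathsf c^*,\mathsf c)+\kappa^{\mathrm{free}}_{2j}(\mathsf h,\ldots,\mathsf h).
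\]
The same expansion applied to $\tau((\mathsf c^*\mathsf c)^p)=p!=\int x^{2p}\,d\mathcal R$ shows, by induction on $j$, that the first term is the $2j$th free cumulant of $\mathcal R$. Hence the limiting moments are those of $\mu$.

Minkowski's inequality for a trace gives $(\int x^{2p}\,d\mu)^{1/(2p)}=O(\sqrt p)$. By Carleman's criterion the moments determine $\mu$, and weak convergence in probability follows.

\step{(iii) Finite variance.} Truncating, centering and rescaling gives bounded i.i.d.\ taps $u'[a]$ of mean zero and variance one with $\E(u[a]-u'[a])^2\le\varepsilon$. Mirsky's inequality for singular values gives
\[
\frac1{NL}\sum_i\bigl(s_i(\bE^u)-s_i(\bE^{u'})\bigr)^2
\le\frac{\|\bE^{u-u'}\|_F^2}{NL}\le\frac{4\|u-u'\|_2^2}{L}.
\]
The right side has expectation at most $4\varepsilon$. Letting $\varepsilon\to0$ removes the boundedness assumption.

\step{(iv) Density.} The function $-\pi^{-1}\operatorname{Im}G_{\mathcal N}$ is the Poisson integral of the Gaussian density, so it is at most $(2\pi)^{-1/2}$ on the upper half-plane. By (F3), the same bound holds for $\mu$. Stieltjes inversion completes the proof. $\square$

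\begin{corollary}[Inputs with small error]\label{cor:small}
In the setting of Theorem~\ref{thm:bulk}, fix $t>0$. The largest dimension of a subspace on which $\|\bE^uv\|_2\le t\|u\|_2\|v\|_2$ is
\begin{equation}
\bigl(\mu([-t,t])+o_P(1)\bigr)N,\qquad\text{and}\qquad \mu([-t,t])\le t\sqrt{2/\pi}.
\end{equation}
\end{corollary}

\noindent\textit{Proof.} This dimension is the number of singular values of $\bE^u$ that are at most $t\|u\|_2$. Apply Theorem~\ref{thm:bulk} and $\|u\|_2^2/L=1+o_P(1)$. $\square$

\rem{Low moments} The free cumulants of orders $2,4,6$ are $1,0,1$ for $\mathcal R$ and $1,1,4$ for $\mathcal N$. The corresponding moments of $\mu$ are $2,9,57$. The first is the energy ratio of~\cite{FM}. If $\mathsf c$ and $\mathsf h$ were classically independent, the moments would be $2,9,66$.

\subsection{Worst-Case Error}

A limiting distribution does not control the largest singular value. For Gaussian filters, we can locate it by comparison with the dyadic matrix alone.

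\begin{theorem}[Largest singular values and worst input]\label{thm:edge}
Let $u$ be standard Gaussian in $\mathbb{R}^N$. For each fixed $i\ge1$,
\begin{equation}\label{eq:edge}
\frac{s_i(\bE^u)^2}{N}=\frac{s_i(\bH^u)^2}{N}+2+o_P(1).
\end{equation}
If a unit vector $v_*$ maximizes $\|\bE^uv\|_2$, and $w_*$ maximizes $|d_w|$, then $|\langle v_*,\psi_{w_*}\rangle|=1-o_P(1)$.
\end{theorem}

\noindent\textit{Proof sketch.} The largest $|d_w|$ is about $\sqrt{2\log N}$, while the largest $|g_\xi|$ is only about $\sqrt{\log N}$. Appendix~\ref{app:compress} shows that functions of $\bC^u/\sqrt N$ become almost scalar when compressed to the Walsh functions with large $|d_w|$, although those functions are selected using $u$. A Schur complement then gives $s-1/s=d+o_P(1/d)$, where $s$ and $d$ are the $i$th singular values of $\bE^u/\sqrt N$ and $\bH^u/\sqrt N$. The full proof is in Appendix~\ref{app:edge}.

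\begin{corollary}[Gumbel law and worst-case energy ratio]\label{cor:gumbel}
In the setting of Theorem~\ref{thm:edge}, for every real $y$,
\begin{equation}
\Pr\Bigl[\tfrac1N\|\bE^u\|^2\le2\log N-\log(\pi\log N)+2+2y\Bigr]\longrightarrow\exp(-e^{-y}).
\end{equation}
Moreover, $\|\bE^u\|^2/\|\bC^u\|^2\to2$ in probability.
\end{corollary}

\noindent\textit{Proof.} For $t=2\log N-\log(\pi\log N)+2y$, we have $N\Pr(d_w^2>t)\sim N\sqrt{2/(\pi t)}\,e^{-t/2}\to e^{-y}$. Independence of the $d_w$ and equation~\eqref{eq:edge} give the first claim. The second follows from $\max_\xi|g_\xi|^2=(1+o_P(1))\log N$. $\square$

\section{Discussion}

\paragraph{From decorrelation to freeness.}
The doubling of energy in~\cite{FM} expresses the vanishing of one normalized mixed moment, that of $(\bC^u)^\top\bH^u$. Theorem~\ref{thm:free} evaluates every mixed moment. It therefore also gives the limiting error moments for any fixed polynomial in the convolution, such as repeated application of one filter.

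\paragraph{Approximate substitution.}
For a random filter, allowing a small error does not create a large space of admissible inputs. By Corollary~\ref{cor:small}, a subspace on which the error is at most $0.1\|u\|_2\|v\|_2$ asymptotically has less than $8\%$ of the available dimensions. For Gaussian filters, the worst-case energy ratio tends to $2$, like the average ratio, but for a different reason. The average receives equal contributions from the two matrices. The maximum comes to first order from $\bH^u$ alone, since a real Gaussian has a heavier tail than a complex Gaussian of the same variance.

\paragraph{Open questions.}
Our proof of Theorem~\ref{thm:edge} requires Gaussian taps and $L=N$. We do not know how far these assumptions can be relaxed. The limiting distribution of the complex eigenvalues of $\bE^u$ also remains open, since $*$-moments alone do not determine it.

\appendix

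\section{Proof of Theorem~\ref{thm:word} (Fixed Points of Words)}
\label{app:word}

\step{Step 1: Some $W_a$ is not the identity.} For this step we may replace $W$ by a conjugate. If $W$ lies in one factor of $\Gamma_k$, a suitable standard basis vector $a$ works. Otherwise we may assume
\[
W=A_rX_r\cdots A_1X_1,\qquad r\ge1,
\]
with each $A_j$ a nonidentity element of $\Z^k$ and each $X_j$ a nonidentity element of $(\Z_2)^k$. Put $W^{(j)}=A_jX_j\cdots A_1X_1$.

We claim that for each $0\le j\le r$ there are $h\ge0$, $a^0\in[2^h]^k$, $x^0\in[2^h]$ and $\sigma\in\{\pm1\}$ such that
\begin{equation}\label{eq:carry}
\Bigl\lfloor \frac{W^{(j)}_a(x+1)}{2^h}\Bigr\rfloor-\Bigl\lfloor \frac{W^{(j)}_a(x)}{2^h}\Bigr\rfloor=\sigma
\qquad\text{whenever }(a,x)\equiv(a^0,x^0)\pmod{2^h},
\end{equation}
and such that $x^0\ne2^h-1$ if $j\ge1$. The case $j=r$ completes Step~1: if $W_{a^0}$ were the identity, the left side would vanish at $(a^0,x^0)$.

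For $j=0$, take $h=0$ and $\sigma=1$. Suppose $h,a^0,x^0,\sigma$ work for $j-1$. The element $A_j$ adds $\nu\cdot a$ for some nonzero $\nu\in\Z^k$. The element $X_j$ applies XOR with $\epsilon(a)=\bigoplus_i\epsilon_ia_i$ for some nonzero $\epsilon\in\{0,1\}^k$.

\smallskip
\emph{(a) Choice of the new bits of $a$.} Choose $\delta\in\{0,1\}^k$ with $\epsilon\cdot\delta=1$ and $\nu\cdot\delta\ne0$. If the supports of $\epsilon$ and $\nu$ meet, use one common coordinate. Otherwise use one coordinate from each support. Let $2^e$ be the largest power of two dividing $\nu\cdot\delta$. Choose a power of two $b>(1+\|\nu\|_1)2^h$, and set
\[
M=2^{e+1}b,\qquad a^1=a^0+b\delta\in[M]^k.
\]
Every $a\equiv a^1\pmod M$ satisfies $a\equiv a^0\pmod{2^h}$, and
\begin{equation}\label{eq:keys}
\epsilon(a)\equiv\epsilon(a^0)+b,\qquad \nu\cdot a\equiv\nu\cdot a^0+M/2\pmod M .
\end{equation}

\smallskip
\emph{(b) Choice of the new bits of $x$.} Let $I_-=[M/2-2^h,M/2)$ and $I_+=[M/2,M/2+2^h)$. Modulo $M$, the permutation $W^{(j-1)}_{a^1}$ maps each residue class modulo $2^h$ onto such a class. Each class meets both intervals. We can therefore choose $x^1\in[M]$, with $x^1\equiv x^0\pmod{2^h}$, whose image modulo $M$ lies in $I_-$ if $\sigma=1$ and in $I_+$ if $\sigma=-1$.

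\smallskip
\emph{(c) Effect of $X_j$ and $A_j$.} Let $(a,x)\equiv(a^1,x^1)\pmod M$. By~\eqref{eq:carry}, the integers $W^{(j-1)}_a(x)$ and $W^{(j-1)}_a(x+1)$ have the same quotient on division by $M$. One remainder lies in $I_-$ and the other in $I_+$, in an order fixed by $\sigma$.

Applying $X_j$ keeps the quotients equal. By~\eqref{eq:keys}, its effect on a remainder is to flip the bit of weight $b$ and possibly some bits of weight less than $2^h$. If $e\ge1$, it maps $I_-$ to $I_--b$ and $I_+$ to $I_++b$. If $e=0$, it maps $I_-$ to $I_-+b$ and $I_+$ to $I_+-b$. In both cases the new remainders are within $2^h$ of $M/2-b$ and $M/2+b$, in a fixed order.

Now apply $A_j$. By~\eqref{eq:keys}, the two results are within $(1+\|\nu\|_1)2^h<b$ of $qM-b$ and $qM+b$, for a single integer $q$. Since $b\le M/2$, their quotients are $q-1$ and $q$. This is~\eqref{eq:carry} for $j$, with $M,a^1,x^1$ in place of $2^h,a^0,x^0$.

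Finally, $x^1\ne M-1$. For $j=1$ this holds because $x^1=M/2-1$, and for $j>1$ because $x^0\ne2^h-1$. The claim follows.

\step{Step 2: Shielding a pattern from carries.} By Step~1, there are $h$ and $(a^*,x^*)\in[2^h]^{k+1}$ with $W_{a^*}(x^*)\not\equiv x^*\pmod{2^h}$. Write $W$ as a product of $\ell$ generators and inverses, and choose $t$ with $2^{t-1}>\ell$. Call a window of $t+h$ consecutive bit positions \emph{marked} if both of the following hold.
\begin{itemize}
\item In its lower $t$ positions, every $a_i$ has value $0$ and $x$ has value $2^{t-1}$.
\item In its upper $h$ positions, $(a,x)$ has value $(a^*,x^*)$.
\end{itemize}
During the evaluation of $W_a(x)$, each operation changes the value in the lower $t$ positions by at most one, through an incoming carry or borrow. That value stays between $1$ and $2^t-1$, so no carry or borrow enters the upper $h$ positions. Those positions therefore evolve as in the evaluation of $W_{a^*}(x^*)$ modulo $2^h$. Thus a marked window among the lowest $m$ positions forces $W_a(x)\not\equiv x\pmod N$.

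\step{Conclusion.} Put $m'=\lfloor\frac12\log_2L\rfloor$. The law of $(a,x)\bmod2^{m'}$ is within total variation distance $k2^{m'}/L\le kL^{-1/2}$ of uniform. Under the uniform law, disjoint windows are marked independently, each with probability $\theta=2^{-(k+1)(t+h)}$. The probability in the theorem is therefore at most
\[
kL^{-1/2}+(1-\theta)^{\lfloor m'/(t+h)\rfloor}\le KL^{-c}.\qquad\square
\]

\section{Compression to the Large Walsh Coefficients (Theorem~\ref{thm:edge})}
\label{app:compress}

We use the notation of Section~\ref{sec:bases}. Call $w$ \emph{$\gamma$-flat} if $|U_{\xi w}|\le N^{-\gamma}$ for all $\xi$.

\begin{lemma}[Flatness]\label{lem:flat}
For every $\delta>0$ there is $\gamma>0$ such that, for large $N$, all but at most $N^\delta$ indices $w$ are $\gamma$-flat.
\end{lemma}

\noindent\textit{Proof.} Summing over the bits separately gives the classical product formula
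\[
|U_{\xi w}|=\prod_{r=0}^{m-1}\tfrac12\bigl|1+(-1)^{w_r}e^{-2\pi\mathrm{i}2^r\xi/N}\bigr|.
\]
The $r$th factor is $|\cos(\pi2^r\xi/N)|$ or $|\sin(\pi2^r\xi/N)|$. Suppose $r\le m-3$ and the digits $\xi_{m-r-2}$ and $\xi_{m-r-3}$ differ. Then the fractional part of $2^{r+1}\xi/N$ lies in $[1/4,3/4]$, and the factor is at most $\cos(\pi/8)$.

Fix $0<\varepsilon<1/2$ and set $\gamma=\varepsilon\log_2\sec(\pi/8)$. If $\xi$ has more than $\varepsilon m$ such changes of digit, every entry in row $\xi$ has modulus at most $N^{-\gamma}$. There are at most $4\sum_{j\le\varepsilon m}\binom mj\le4N^{H_2(\varepsilon)}$ other rows, where $H_2$ is the binary entropy. Each is a unit vector, so it has at most $N^{2\gamma}$ entries of modulus greater than $N^{-\gamma}$. Choose $\varepsilon$ so that $H_2(\varepsilon)+2\gamma<\delta$. $\square$

\medskip
We also need the following case of~\cite[Theorem 6]{MS}. Consider a connected directed multigraph on a vertex set $V$ whose underlying undirected graph has no cutting edge. Attach to each edge $e$, from $e_-$ to $e_+$, an $N\times N$ matrix $T_e$. Then
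\begin{equation}\label{eq:graph}
\Bigl|\sum_{\iota:V\to[N]}\ \prod_e(T_e)_{\iota(e_+),\iota(e_-)}\Bigr|\le N\prod_e\|T_e\|.
\end{equation}

From now on $u$ is standard Gaussian in $\mathbb{R}^N$, $C=\bC^u/\sqrt N$ and $\lambda=\sqrt{2\log N}$. Let $Q_\eta$ be the orthogonal projection onto the span of the $\psi_w$ with $|d_w|>\eta\lambda$, and let $g$ be a standard complex Gaussian.

\begin{lemma}[Compression]\label{lem:compress}
For every $0<\eta<1$ there is $c>0$ with the following property. If $f=f_N:\mathbb C\to\mathbb C$ are deterministic Borel functions with $|f(z)|\le(1+|z|)^4$, then with high probability
\[
\bigl\|Q_\eta\bigl(f(C)-\E[f(g)]\,I\bigr)Q_\eta\bigr\|\le2N^{-c}.
\]
\end{lemma}

\noindent\textit{Proof.} After centering and separating real and imaginary parts, it suffices to prove the bound $N^{-c}$ for real $f$ with $\E f(g)=0$ and $f(z)=O((1+|z|)^4)$. The matrix $F=f(C)$ is then Hermitian.

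\step{Step 1: Reduction to flat indices.} We have $\rho:=\Pr(|d_w|>\eta\lambda)\le N^{-\eta^2}$. Apply Lemma~\ref{lem:flat} with $\delta=\eta^2/2$. With high probability, every $w$ with $|d_w|>\eta\lambda$ is $\gamma$-flat. We may therefore replace $Q_\eta$ by the projection $Q'$ that uses only flat indices. All Walsh indices in the rest of the proof are flat.

The vectors $\phi_0=\psi_0$ and $\phi_{N/2}=\psi_1$ are orthogonal to every flat $\psi_w$. Pairing $\xi$ with $N-\xi$ gives
\begin{equation}\label{eq:entry}
F_{ww'}:=\psi_w^*F\psi_{w'}=\sum_{0<\xi<N/2}\Bigl(\overline{U_{\xi w}}\,U_{\xi w'}f(g_\xi)+U_{\xi w}\overline{U_{\xi w'}}\,f(\overline{g_\xi})\Bigr).
\end{equation}
Fix an even integer $p$. Implied constants may depend on $p$ and $\eta$. The summands in~\eqref{eq:entry} are independent and centered, so the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:entrybound}
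(\E|F_{ww'}|^p)^{1/p}=O\Bigl(\Bigl(\sum_\xi|U_{\xi w}|^2|U_{\xi w'}|^2\Bigr)^{1/2}\Bigr)=O(N^{-\gamma}).
\end{equation}

\step{Step 2: Terms with few distinct indices.} With $w_{p+1}=w_1$, expand
\begin{equation}\label{eq:trace}
\E\operatorname{Tr}(Q'FQ')^p=\sum_{w_1,\ldots,w_p}\E\prod_{j=1}^p\mathbf 1\{|d_{w_j}|>\eta\lambda\}\,F_{w_jw_{j+1}}.
\end{equation}
Group the terms by the pattern of equalities among the $w_j$, and let $q$ be the number of distinct values. If $q\le\gamma p/2$, then H\"older's inequality and~\eqref{eq:entrybound} bound the contribution of the pattern by $O(N^{q-\gamma p})=O(N^{-\gamma p/2})$.

\step{Step 3: Terms with many distinct indices.} We show that any pattern with $q$ distinct values contributes $O(N\rho^{q/2})$. Substitute~\eqref{eq:entry} into~\eqref{eq:trace}. In each factor, fix which of the two terms is used, and fix the pattern of equalities among the $p$ frequencies. There are $O(1)$ such choices. Relabel the distinct frequencies as $\xi_1,\ldots,\xi_r$ and the distinct Walsh indices as $w_1,\ldots,w_q$. The resulting sum has the form
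\begin{equation}\label{eq:pattern}
\sum_{\xi_i\text{ distinct},\ w_j\text{ distinct}}\Pi(\xi,w)\ \E\,\Phi(g_{\xi_1},\ldots,g_{\xi_r},d_{w_1},\ldots,d_{w_q}).
\end{equation}
Here $\Pi$ is a product of $2p$ factors $U_{\xi_iw_j}$ or $\overline{U_{\xi_iw_j}}$. Viewed as separate edges on the $r+q$ index variables, these factors form a closed trail through every vertex. The function $\Phi$ is a product of $p$ values of $f$ and $q$ indicators, and it does not depend on the values of the indices. If its arguments were independent, its $L^2$ norm would be $O(\rho^{q/2})$.

Consider the real Gaussian vector $y$ with coordinates $\sqrt2\operatorname{Re}g_{\xi_i}$, $\sqrt2\operatorname{Im}g_{\xi_i}$ and $d_{w_j}$. Its covariance and its density relative to the standard Gaussian measure are
\[
\Sigma_Z=\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix},\qquad
\Lambda_Z(y)=(\det\Sigma_Z)^{-1/2}\exp\bigl(\tfrac12y^\top(I-\Sigma_Z^{-1})y\bigr).
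\]
The entries of $Z$ are $\sqrt2\operatorname{Re}U_{\xi_iw_j}$ and $\sqrt2\operatorname{Im}U_{\xi_iw_j}$, so they are $O(N^{-\gamma})$.

For $Z$ in a fixed neighborhood of zero, each partial derivative of $\Lambda_Z(y)$ with respect to $Z$ is bounded by a polynomial in $|y|$ times $e^{|y|^2/8}$. This bound is square integrable for the standard Gaussian measure. By Cauchy--Schwarz, $\E\Phi$ is a smooth function of $Z$ whose derivatives of any fixed order are $O(\rho^{q/2})$ on that neighborhood.

Expand this function about $Z=0$ with a remainder of order $T$, where $\gamma T\ge2p$. The remainder is $O(\rho^{q/2}N^{-2p})$. Since~\eqref{eq:pattern} has at most $N^{2p}$ terms and $|\Pi|\le1$, the remainders contribute $O(\rho^{q/2})$ in total.

The Taylor polynomial is a sum of $O(1)$ monomials in the $U_{\xi_iw_j}$ and their conjugates. Its coefficients are $O(\rho^{q/2})$ and do not depend on the indices. Multiplying $\Pi$ by a monomial adds edges to the closed trail. Removing the distinctness conditions by inclusion--exclusion then gives $O(1)$ sums in which some vertices are merged. A closed trail through every vertex is connected and has no cutting edge, and both operations preserve these properties.

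Attach to each edge the matrix $U$ or $\overline U$, with the rows outside $0<\xi<N/2$ and the non-flat columns set to zero. These matrices have norm at most one, so each sum is at most $N$ in modulus by~\eqref{eq:graph}. This proves the bound $O(N\rho^{q/2})$.

\step{Conclusion.} Use Step~3 for $q>\gamma p/2$, and put $c=\eta^2\gamma/8$. Together with Step~2 this gives
\[
\E\|Q'FQ'\|^p\le\E\operatorname{Tr}(Q'FQ')^p=O(N^{1-2cp}).
\]
By Markov's inequality, $\Pr(\|Q'FQ'\|>N^{-c})=O(N^{1-cp})$. Choose $p>1/c$. $\square$

\section{Proof of Theorem~\ref{thm:edge} (Largest Singular Values and Worst Input)}
\label{app:edge}

\step{Step 1: A symmetric model.} Let $J$ be the permutation matrix of $x\mapsto N-1-x=x\oplus(N-1)$, and put
\[
B=JC,\qquad D=-J\bH^u/\sqrt N,\qquad A=B+D=J\bE^u/\sqrt N .
\]
The $(n,k)$ entry of $B$ depends only on $n+k$, so $B$ is symmetric and $B^2=C^*C$. Since $J\psi_w=\pm\psi_w$, the matrix $D$ is diagonal in the Walsh basis, with entries $\pm d_w$. Hence $A$ is symmetric, and the moduli of its eigenvalues are the numbers $s_i:=s_i(\bE^u)/\sqrt N$. Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the ordered values of $|d_w|$.

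Fix $0<\eta<1/100$. Put $Q=Q_\eta$, $R=Q_{0.8}$ and $R^\perp=I-R$, so that $QR=R$. Let $P$ be the spectral projection of $B$ for $\{|t|>\eta\lambda\}$. Gaussian tail estimates give, with high probability and for fixed $i$,
\[
\|B\|\le0.71\lambda,\qquad 0.95\lambda\le d_{(i)}\le\|D\|\le1.01\lambda .
\]
Apply Lemma~\ref{lem:compress} to the functions $z$, $|z|^2$, $|z|^4$ and $\mathbf 1\{|z|>\eta\lambda\}$. Their Gaussian means are $0$, $1$, $2$ and $N^{-2\eta^2}$. Since $J$ commutes with $Q$ and $\|PQ\|^2=\|QPQ\|$, there is $c>0$ such that, with high probability,
\begin{equation}\label{eq:four}
\|QBQ\|+\|Q(B^2-I)Q\|+\|Q(B^4-2I)Q\|+\|PQ\|\le N^{-c}.
\end{equation}
We work on these events, with $N$ large in terms of $\eta$.

\step{Step 2: The complementary block.} Let $A'=R^\perp AR^\perp$, acting on the range of $R^\perp$, and let $Y=R^\perp AR=R^\perp BR$. Orthogonal projections satisfy $\|P+Q\|\le1+\|PQ\|$. For a unit vector $x$ in the range of $R^\perp$, it follows that
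\[
|x^\top Ax|\le0.8\lambda\bigl(\|Px\|_2^2+\|Qx\|_2^2\bigr)+2\eta\lambda\le0.85\lambda .
\]
Thus $\|(z-A')^{-1}\|\le20/\lambda$ for all real $z$ with $|z|\ge0.9\lambda$.

By~\eqref{eq:four}, $Y^\top Y=RB^2R-(RBR)^2=R+O(N^{-c})$ in norm. Also $\|D(I-Q)\|\le\eta\lambda$ and $A'Y=R^\perp A(BR-RBR)$. Therefore
\begin{equation}\label{eq:AY}
\|A'Y\|\le\|B^2R\|+\eta\lambda\|BR\|+\|D\|\,\|QBR\|+\|A\|\,\|RBR\|\le\sqrt2+\eta\lambda+o(1)\le2\eta\lambda .
\end{equation}

\step{Step 3: The Schur complement.} For real $z$ with $|z|\ge0.9\lambda$, the Schur complement of $A'-z$ in $A-z$ is
\[
S(z)=DR+RBR-zR+Y^\top(z-A')^{-1}Y,
\]
acting on the range of $R$. Substitute $(z-A')^{-1}=z^{-1}\bigl(I+(z-A')^{-1}A'\bigr)$ and use~\eqref{eq:AY}. Uniformly in $z$, we obtain
\begin{equation}\label{eq:schur}
\bigl\|S(z)-\bigl(D-(z-z^{-1})I\bigr)R\bigr\|\le O(N^{-c})+\frac{40\eta\|Y\|}{0.9\lambda}\le\varepsilon,
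\qquad \varepsilon:=\frac{50\eta}{\lambda}.
\end{equation}

\step{Step 4: Singular values.} For $z\ge0.9\lambda$, the matrix $A'-z$ is negative definite. By Sylvester's law of inertia, the number of eigenvalues of $A$ above $z$ equals the number of positive eigenvalues of $S(z)$. Likewise, the number below $-z$ equals the number of negative eigenvalues of $S(-z)$. Since $z-z^{-1}-\varepsilon>0.8\lambda$, Weyl's inequality and~\eqref{eq:schur} give
\[
\#\{w:|d_w|>z-z^{-1}+\varepsilon\}\ \le\ \#\{j:s_j>z\}\ \le\ \#\{w:|d_w|>z-z^{-1}-\varepsilon\}.
\]
As $d_{(i)}\ge0.95\lambda$, it follows that $s_i>0.9\lambda$ and
\begin{equation}\label{eq:shift}
|s_i-s_i^{-1}-d_{(i)}|\le\varepsilon .
\end{equation}
Squaring gives $|s_i^2-2-d_{(i)}^2|\le101\eta+o(1)$. Since $\eta$ is arbitrarily small, equation~\eqref{eq:edge} follows.

\step{Step 5: The worst input.} Suppose $d_{(1)}-d_{(2)}\ge\delta/\lambda$, where $\delta>100\eta$. By~\eqref{eq:shift} for $i=1,2$, we have $s_1>s_2$. Hence $v_*$ is an eigenvector of $A$, with eigenvalue $z=\pm s_1$. The block equations give
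\[
R^\perp v_*=(z-A')^{-1}Yv_*,\qquad S(z)Rv_*=0 .
\]
The first shows that $\|R^\perp v_*\|_2=O(1/\lambda)$. By~\eqref{eq:shift}, every diagonal entry of $D-(z-z^{-1})I$ other than the one at $w_*$ has modulus at least $\delta/\lambda-\varepsilon$. The second equation and~\eqref{eq:schur} then show that the component of $Rv_*$ orthogonal to $\psi_{w_*}$ has norm at most $50\eta/(\delta-50\eta)$.

The $d_w$ are independent Gaussians, so $\lambda(d_{(1)}-d_{(2)})$ converges in law to a standard exponential variable. The assumed gap therefore has limiting probability $e^{-\delta}$. Letting $N\to\infty$, then $\eta\to0$, and finally $\delta\to0$ gives $|\langle v_*,\psi_{w_*}\rangle|=1-o_P(1)$. $\square$

\end{document}
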